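\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{Meeting Due Dates in a Polling Model with Priorities\\ and Deterministic Switch-over Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cyclic polling system with Poisson arrivals, light-tailed service times and deterministic switch-over times. Each queue may contain several priority levels, and a customer of level $k$ is due $d_kx$ time units after arrival. Service times are known on arrival, and service may be interrupted and resumed. Except in two boundary cases of the parameters, we determine the smallest achievable long-run fraction of late customers up to a constant factor. As $x\to\infty$ it is of order $x^{2\beta}\ee^{-Jx}$, with $J$ and $\beta$ explicit. The decay rate $J$ does not depend on the switch-over times. The exponent $\beta$ is proportional to their sum, and it is positive when no single queue is overloaded in the most likely overload of the system.

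The lower bound holds even for schedules that know the future. It is attained by a non-anticipating policy, depending on $x$, that mixes three disciplines: exhaustive service for the highest levels, gated service based on due dates, and exhaustive service run backwards in time. When $\beta>0$, gated, exhaustive and mixed gated/exhaustive service all have a decay rate strictly smaller than $J$.
\end{abstract}

\section{Introduction}

A server that has to meet due dates in a polling system faces two opposing demands. It should switch rarely, because switching uses up capacity. It should also switch often, because otherwise the most urgent customer is usually in another queue. Exhaustive service favours the first demand, and gated service makes a concession to the second. Boon and Adan \cite{boonadan} combine the two within one queue, by serving high priority customers exhaustively and low priority customers in a gated fashion. Their motivation is make-to-order production for customers of different importance. They derive the waiting time distributions and compare the three disciplines numerically. Such a comparison does not tell how far any of the disciplines is from the best that can be done.

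The present paper answers that question for the measure that matters most when lead times are quoted to customers, namely the fraction of orders that are late. A priority level is represented by its lead time, and all lead times are proportional to a large parameter $x$. We assume Poisson arrivals, light-tailed service times that are known on arrival, preemptive resume service and deterministic switch-over times, and we exclude two boundary cases. Then the minimal fraction of late customers, over all schedules with the given cyclic route, lies between two constant multiples of
\[
x^{2\beta}\ee^{-Jx}.
\]
The formula for $J$ singles out a group of highest priority levels, and these are the levels that our policy serves exhaustively in normal operation. When $\beta>0$, the three disciplines compared in \cite{boonadan} are worse than the optimum by a factor that is exponential in $x$.

The factor $2$ has the following explanation. Customers become late during a rare overload. At its beginning little work is present, so a server that is not to idle must make short cycles. These cycles can grow at most geometrically, and the resulting $O(\ln x)$ switch-overs cost a factor $x^\beta$. Towards the end of the overload there is little slack, so the cycles must shrink geometrically. Reversing time exchanges arrival times and due dates, and shows that this costs a second factor $x^\beta$.

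Priorities and scheduling within the queues of a polling system are analysed in \cite{boonadanboxma,wierman}. Known optimality results for polling systems mostly concern workload and holding costs. Exhaustive service minimises the workload \cite{levy,liu}, and binomial-exhaustive service is asymptotically optimal for holding costs when switch-over times are large \cite{hu}. Tails have been studied for fixed disciplines. The work closest to ours is that of Choudhury and Whitt \cite{choudhury}, who observed power-law corrections to exponential waiting time tails, and of Duffield \cite{duffield}, who obtained the exponents from the fixed points of the branching recursion. We use the same mechanism in Lemma~\ref{lem:markers}. Foley and McDonald \cite{foley} show that a two-queue exhaustive system overflows either along a ray or along a spiral, which corresponds to our cases $\beta=0$ and $\beta>0$. Without switch-over times, optimal decay rates for weighted delays are due to Stolyar and Ramanan \cite{stolyar}, and the optimal tail constant of the $M/G/1$ queue to Yu and Scully \cite{yu}. The symmetry between release dates and due dates is classical in deterministic scheduling \cite{lageweg}. We are not aware of earlier work that determines the optimal order of a tail probability in a polling system with switch-over times.

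The paper is organised as follows. Section~\ref{sec:model} describes the model and states the theorem. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:exh} contains estimates for exhaustive service, which are applied in both directions of time in Section~\ref{sec:policy} to prove the upper bound. We end with two examples and some open variations.

\section{Notation and model description}\label{sec:model}

One server visits $N\ge2$ queues $Q_1,\dots,Q_N$ in cyclic order. Moving from $Q_i$ to $Q_{i+1}$ takes a fixed time $s_i\ge0$, and $s=\sum_is_i>0$. There are $K\ge1$ priority levels. Customers of level $k$ arrive at $Q_i$ in a Poisson process of rate $\lambda_{ik}\ge0$, and their service times are distributed as $B_{ik}>0$. All arrival processes and service times are independent. Each level has a positive total arrival rate, $\lambda=\sum_{i,k}\lambda_{ik}$, and $\rho=\sum_{i,k}\lambda_{ik}E(B_{ik})<1$. Service times are light-tailed in the sense that each set $\{\alpha:E(\ee^{\alpha B_{ik}})<\infty\}$ is open. This includes phase-type and bounded distributions.

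Fix $1=d_1<\dots<d_K$ and put $d_{K+1}=\infty$. A level $k$ customer who arrives at time $t$ is \emph{due} at $t+d_kx$, and is \emph{late} if his service is not complete by then. At a queue the server may work on any customer present there, idle, or start the next switch-over. Service is preemptive resume. A \emph{schedule} is any way of making these choices, possibly with knowledge of the whole future. A \emph{policy} is a schedule that uses only the past, including the service times of the customers who have arrived. Let $p_n$ be the fraction of late customers among the first $n$ arrivals.

Define
\[
\phi_{ik}(\alpha)=\lambda_{ik}\big(E(\ee^{\alpha B_{ik}})-1\big),\qquad \phi_k=\sum_i\phi_{ik}.
\]
For $l=1,\dots,K$ let $\theta_l$ be the positive root of $\sum_{k\le l}\phi_k(\alpha)=\alpha$, so that $\theta_1>\dots>\theta_K$, and put
\[
J_l=\sum_{k\le l}d_k\phi_k(\theta_l),\qquad J=\min_lJ_l=J_m,\qquad \theta=\theta_m.
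\]
The levels $1,\dots,m$ and their customers are called \emph{critical}. Their total load is $\rho_c$. Let
\[
\psi_i=\sum_{k\le m}\phi_{ik},\qquad \psi=\sum_i\psi_i,\qquad r_i=\psi_i'(\theta),\qquad r=\sum_ir_i.
\]
Then $\psi(\theta)=\theta$ and $r>1$. The number $r_i$ is the critical load of $Q_i$ after exponential tilting with parameter $\theta$.

\begin{assumption}\label{ass}
The minimiser $m$ is unique, and $\max_ir_i\ne1$.
\end{assumption}

If $\max_ir_i>1$ we put $\beta=0$. If $\max_ir_i<1$ we put
\begin{equation}\label{eq:beta}
\beta=\frac{\theta s}{\ln(1/q)},\qquad\text{where } q\in(0,1)\text{ solves }\quad\prod_{i=1}^N(1-r_i+r_iq)=q.
\end{equation}
The root exists and is unique: it is the extinction probability of a supercritical Galton--Watson process whose offspring is a sum of independent Bernoulli$(r_i)$ variables.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass} there are constants $c,C>0$ such that the following holds for all large $x$.
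\begin{enumerate}
\item[(i)] Every schedule has $\liminf_np_n\ge c\,x^{2\beta}\ee^{-Jx}$ almost surely.
\item[(ii)] There is a policy that serves every customer and has $\lim_np_n\le C\,x^{2\beta}\ee^{-Jx}$ almost surely.
\item[(iii)] Let $\beta>0$. A schedule in which every visit completes all critical customers present in the queue at its beginning has $\liminf_np_n\ge\ee^{-(J-c)x}$ almost surely.
\end{enumerate}
\end{theorem}

Part (iii) covers gated, exhaustive and mixed gated/exhaustive service, with any order of service within a visit. Throughout, $c$ and $C$ denote positive constants that do not depend on $x$ and may change from line to line, and $x$ is large.

Two preliminary facts are needed. For the first, suppose that $\beta>0$. Let $i(j)$, $j\in\mathbb Z$, run through the queues cyclically in either direction, and write $r_{(j)}=r_{i(j)}$. Define a positive nondecreasing sequence, up to a constant factor, by $\tau_{j-1}=(1-r_{(j)}+r_{(j)}q)\tau_j$. Then
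\begin{equation}\label{eq:tau}
\tau_{j-N}=q\tau_j,\qquad \tau_j=\sum_{l=j-N+1}^jr_{(l)}\tau_l.
\end{equation}
The first identity is \eqref{eq:beta}. It gives $\tau_j-\tau_{j-1}=r_{(j)}(\tau_j-\tau_{j-N})$, so the two sides of the second identity differ by a constant. Letting $j\to-\infty$ shows that this constant is zero.

For the second fact, let $U(u,D)$ be the total service time of the customers who arrive after $u$ and are due by $D$. If $D-u=vx$, then
\begin{equation}\label{eq:mgf}
E\big(\ee^{\alpha(U(u,D)-(D-u))}\big)=\ee^{-xf_v(\alpha)},\qquad f_v(\alpha)=\alpha v-\sum_{k:\,d_k<v}(v-d_k)\phi_k(\alpha).
\end{equation}
For $d_l\le v\le d_{l+1}$ we have $f_v(\theta_l)=J_l$. Hence
\begin{equation}\label{eq:chernoff}
P\big(U(u,D)>D-u-y\big)\le\ee^{-Jx+\theta_1y}\qquad(D-u\ge x,\ y\ge0).
\end{equation}

\begin{lemma}\label{lem:range}
We have $v_0:=\sum_{k\le m}d_k\phi_k'(\theta)/(r-1)>d_m$. Moreover, there are $\varepsilon\in(0,\frac12)$ and $c>0$ such that
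\[
P\big(U(0,D)>D-2\varepsilon x\big)\le\ee^{-(J+c)x}
\]
whenever $D\ge x$ and $D/x$ lies outside $\mathcal I=[d_m+2\varepsilon,\,d_{m+1}-\varepsilon]$.
\end{lemma}

\begin{proof}
The function $f_{d_m}$ is concave and $f_{d_m}(\theta)=J$. If $m=1$ it is the identity. If $m>1$ it takes the larger value $J_{m-1}$ at $\theta_{m-1}>\theta$. In both cases $f_{d_m}'(\theta)>0$, which is equivalent to $v_0>d_m$.

By \eqref{eq:mgf} the probability is at most $\exp(-x(f_v(\alpha)-2\varepsilon\alpha))$, where $v=D/x$. If $v\in[d_l,d_{l+1}]$ with $l\ne m$, take $\alpha=\theta_l$. If $d_{m+1}-\varepsilon<v<d_{m+1}$, take $\alpha=\theta_{m+1}$, which gives $f_v(\alpha)=J_{m+1}-O(\varepsilon)$. If $d_m\le v<d_m+2\varepsilon$, take a fixed $\alpha>\theta$ with $\psi(\alpha)<\infty$ and $f_{d_m}(\alpha)>J$, which gives $f_v(\alpha)=f_{d_m}(\alpha)-O(\varepsilon)$. Now choose $\varepsilon$ small.
\end{proof}

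\section{Lower bounds}\label{sec:lower}

\subsection{Time lost in an overload}

The first lemma is deterministic. Write $e(v)=\ell+v^{2/3}$, where the constant $\ell$ will be fixed in Lemma~\ref{lem:overload}.

\begin{lemma}\label{lem:waste}
Let $\beta>0$ and $t\ge1$. Suppose that the server moves cyclically, in either direction, during $[0,t]$, and that part of its service is labelled useful. Suppose that for all $i$ and $v\le t$ the useful service at $Q_i$ during $[0,v]$ is at most $r_iv+e(v)$. Then the time in $[0,t]$ not spent on useful service is at least $s\ln t/\ln(1/q)-C$, where $C$ depends neither on $t$ nor on the schedule.
\end{lemma}

\begin{proof}
We may assume $t>s$. Number the visits that meet $[0,t]$ as $1,\dots,n$, with visit $j$ at $Q_{i(j)}$. Let $t_j$ be the beginning of visit $j+1$ for $1\le j<n$, let $t_n=t$, and let $t_j=0$ for $j\le0$. Let $z$ be the time in $[0,t]$ spent neither on switching nor on useful service. For $j-N<l\le j$, all service given at $Q_{i(l)}$ by time $t_j$ has been given by time $t_l$. Therefore
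\[
t_j\le z+(j+1)s+Ne(t_j)+\sum_{l=j-N+1}^jr_{(l)}t_l.
\]
Put $\mu_j=\max_{l\le j}t_l/\tau_l$. By \eqref{eq:tau}, the terms with $l<j$ sum to at most $\mu_{j-1}(1-r_{(j)})\tau_j$. Also $t_j^{2/3}\le(1+\mu_n)\tau_j^{2/3}$. Since $r_{(j)}<1$, it follows that
\[
\mu_j-\mu_{j-1}\le C_1(z+j)\tau_j^{-1}+C_1(1+\mu_n)\tau_j^{-1/3},
\]
where $C_1$ does not depend on the normalisation of $\tau$. Normalise so that $C_1\sum_{j\ge1}\tau_j^{-1/3}\le\frac12$. Summation over $j$ gives $\mu_n\le C(1+z)$, and so $t\le C(1+z)q^{-n/N}$. The switching time is at least $(n/N-2)s$. The time not spent on useful service is thus at least
\[
z+s\,\frac{\ln t-\ln(1+z)}{\ln(1/q)}-C.
\]
The sum of the two terms that contain $z$ is bounded from below.
\end{proof}

\subsection{Frequency of overloads}

For $u<T$ let $\cC(u,T)$ be the set of critical customers who arrive after $u$ and are due by $T$. Let $a_i(v)$ be the work of those among them who arrive at $Q_i$ in $(u,u+v]$. Let $b_i(v)$ be the work of those at $Q_i$ who are due in $(T-v,T]$.

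\begin{lemma}\label{lem:overload}
There are constants $\eta\in(0,1)$ and $\ell,c,C$ with the following property. For every $\Delta\in[-1,\eta x]$ there is an event, determined by the input in $[0,Cx]$ and of probability at least $c\,x\,\ee^{-Jx+\theta\Delta}$, on which there exist $u,T\in[0,Cx]$ with $T-u\ge2\eta x$ such that
\begin{enumerate}
\item[(a)] the total work of $\cC(u,T)$ is at least $T-u-\Delta$;
\item[(b)] $|a_i(v)-r_iv|\le e(v)$ and $|b_i(v)-r_iv|\le e(v)$ for all $i$ and all $v\le\eta x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:range} we can choose $\eta$ with $v_0-\eta/(r-1)>d_m+4\eta$. Consider pairs with
\begin{equation}\label{eq:pairs}
x\le u\le x+\eta x,\qquad \Big|T-u-v_0x+\frac{\Delta}{r-1}\Big|\le\sqrt x.
\end{equation}
They satisfy $T-u\ge(d_m+3\eta)x$. Let $W$ be the total work of $\cC(u,T)$. Let $\cE_{u,T}$ be the event that (b) holds, that $0\le W-(T-u-\Delta)\le\ell_1$, and that
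\begin{enumerate}
\item[(c)] for all $v\le\eta x$, the critical work arriving in $(u-v,u]$ and the critical work due in $(T,T+v]$ are both at most $v$.
\end{enumerate}
The two conditions in (c) concern disjoint parts of the input outside $\cC(u,T)$. Each has probability at least $1-\rho_c$, the probability that the corresponding stationary $M/G/1$ queue is empty.

Let $\widetilde P$ be obtained by tilting the customers of $\cC(u,T)$ exponentially, so that
\[
dP/d\widetilde P=\exp\big(-\theta(W-(T-u))-Jx\big).
\]
Under $\widetilde P$ the processes $a_i$ and $b_i$ on $[0,\eta x]$ are independent compound Poisson processes with mean rate $r_i$. The mean of $W$ is $r(T-u)-(r-1)v_0x=T-u-\Delta+O(\sqrt x)$. By the law of the iterated logarithm and Chebyshev's inequality, we can choose $\ell$ and $C$ such that with probability at least $\frac12$ condition (b) holds and $W'=\sum_i(a_i(\eta x)+b_i(\eta x))$ is within $C\sqrt x$ of its mean.

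The remainder $W-W'$ is independent of these processes. It is compound Poisson, with second and third cumulants of order $x$. By the Berry--Esseen theorem, if the constant $\ell_1$ is large, it falls with probability at least $c/\sqrt x$ in any given interval of length $\ell_1$ within $O(\sqrt x)$ of its mean. Hence $\widetilde P(\cE_{u,T})\ge c/\sqrt x$, and
\[
P(\cE_{u,T})\ge c\,x^{-1/2}\ee^{-Jx+\theta\Delta}.
\]

Choose $\ell_2$ with $rv-Ne(v)>v$ for all $v\ge\ell_2$, and restrict $u$ and $T$ to multiples of $\ell_2$. The events $\cE_{u,T}$ are then disjoint. Indeed, if $u<u'$, condition (b) for $u$ says that the critical work arriving in $(u,u']$ exceeds $u'-u$, which contradicts (c) for $u'$. If $u=u'$ and $T<T'$, condition (b) for $T'$ contradicts (c) for $T$ in the same way. At least $cx^{3/2}$ pairs satisfy \eqref{eq:pairs}, and the union of their events is the required event.
\end{proof}

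\begin{proof}[Proof of Theorem~\ref{thm}(i) and (iii)]
Suppose that the event of Lemma~\ref{lem:overload} forces a customer of $\cC(u,T)$ to be late. The law of large numbers, applied to consecutive intervals of length $Cx$, then gives
\begin{equation}\label{eq:lln}
\liminf_np_n\ge c\,\ee^{-Jx+\theta\Delta}.
\end{equation}
So assume that the event occurs and that all of $\cC(u,T)$ is on time. Call service to these customers useful. By (a), at most $\Delta$ time in $[u,T]$ is not spent on useful service. For $\Delta=-1$ this is impossible, which proves (i) when $\beta=0$.

Let $\beta>0$. The useful service at $Q_i$ in $[u,u+v]$ is at most $a_i(v)$. The useful service at $Q_i$ in $[T-v,T]$ is at most $b_i(v)$, because no customer of $\cC(u,T)$ is served after his due date. So Lemma~\ref{lem:waste} applies to $[u,u+\eta x]$ and, in reversed time, to $[T-\eta x,T]$. This is a contradiction if $\Delta=2s\ln x/\ln(1/q)-C$ with $C$ large. Then $\ee^{\theta\Delta}=cx^{2\beta}$, and (i) follows.

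For (iii), note that all of $\cC(u,T)$ has arrived by time $T-x$. After that time useful service is given in at most $N+1$ visits: the one in progress and one more per queue. Measure time backwards from $T$, and choose $0=y_0\le\dots\le y_{N+1}=\eta x$ such that between consecutive points useful service is given at only one queue. Then
\[
y_j-\Delta\le y_{j-1}+(\max_ir_i)\,y_j+e(\eta x).
\]
Hence $\eta x\le C(\Delta+e(\eta x))$. This is false if $\Delta$ is a sufficiently small positive multiple of $x$, and \eqref{eq:lln} gives (iii).
\end{proof}

\section{Workload under exhaustive service}\label{sec:exh}

In this section only critical customers are considered, and the server may travel in either direction. Let $V_i(t)$ be the workload of $Q_i$, let $V=\sum_iV_i$, and let $A(t)$ be the work that arrives in $[0,t]$. If $I(t)$ is the time in $[0,t]$ not spent on service, then
\begin{equation}\label{eq:mart}
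\exp\big(\alpha V(t)+(\alpha-\psi(\alpha))t-\alpha I(t)\big)=\exp\big(\alpha V(0)+\alpha A(t)-\psi(\alpha)t\big)
\end{equation}
is a martingale. Let $\pi_y=\ee^{-\lambda(y+s)}$. An exhaustive cycle that starts with workload at most $y$ ends with an empty system with probability at least $\pi_y$.

\begin{lemma}\label{lem:empty}
Start at $Q_1$ with workload $w$ and serve exhaustively. Let $T_n$ be the end of cycle $n$, with $T_0=0$, and let $\nu=\min\{n:V(T_n)=0\}$. For each $\alpha\in(0,\theta)$ there are $c,C>0$, independent of $w$, such that
\[
E\sum_{n=0}^{\nu}\ee^{\alpha V(T_n)+cT_n}\le C\ee^{\alpha w}.
\]
Moreover, $(1-\rho_c-s/y)E(T_\nu)\le w+s/\pi_y$ for every $y>0$.
\end{lemma}

\begin{proof}
Let $\gamma=\alpha-\psi(\alpha)>0$ and $c\le\gamma/2$. By \eqref{eq:mart}, $E(\ee^{\alpha V(T_1)+\gamma T_1})\le\ee^{\alpha(w+s)}$. Since $T_1\ge w$ and $z^{c/\gamma}\le1+(c/\gamma)z$,
\begin{equation}\label{eq:onecycle}
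E(\ee^{\alpha V(T_1)+cT_1})\le\ee^{\alpha s-\gamma w/2}\ee^{\alpha w},\qquad E(\ee^{cT_1})\le1+(c/\gamma)\ee^{\alpha(w+s)}.
\end{equation}
Choose $y$ with $\ee^{\alpha s-\gamma y/2}\le\frac14$. Then put $B=\ee^{\alpha(s+y)}/\pi_y$, and choose $c$ with $B(c/\gamma)\ee^{\alpha s}\le\frac14$. Let $g(w)=\ee^{\alpha w}+B$ for $w>0$ and $g(0)=0$. Treating $w>y$ and $0<w\le y$ separately, we find
\[
E\big(\ee^{cT_1}g(V(T_1))\big)\le g(w)-\tfrac12\ee^{\alpha w}\qquad(w>0).
\]
Iteration bounds the expected sum over $n<\nu$ by $2g(w)$. One more use of \eqref{eq:onecycle} bounds the term $n=\nu$.

A cycle that starts with workload above $y$ lasts longer than $y$, and the expected number of other cycles before $T_\nu$ is at most $1/\pi_y$. So $E(\nu)\le E(T_\nu)/y+1/\pi_y$. Combine this with Wald's identity $(1-\rho_c)E(T_\nu)=w+sE(\nu)$.
\end{proof}

Fix $b>0$. A \emph{round} starts at $Q_1$ with $V=0$. It begins with an \emph{opening tour} of length exactly $b+s$, in which the server passes all queues without serving critical customers. It continues with exhaustive cycles, and ends as soon as the server arrives at $Q_1$ with $V=0$. The \emph{markers} of a round are its starting time and the visit beginnings in its exhaustive cycles.

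\begin{lemma}\label{lem:markers}
For a round that starts at time $0$, and all $t\ge0$,
\[
E\sum_{\text{markers }\sigma\le t}\ee^{\theta V(\sigma)}\le C(1+t)^\beta.
\]
\end{lemma}

\begin{proof}
By monotonicity we may take $t$ large. Let $\sigma_1=b+s,\sigma_2,\dots$ be the visit beginnings, where exhaustive service is continued beyond the end of the round. Fix $n$, and let $i(j)$ be the queue visited at $\sigma_{n-j}$, extended periodically in $j$. We shall choose an index $j_0$, a number $a\ge0$, and numbers $\xi_j\ge-a$ for $-N<j\le j_0$, such that $\xi_j\le0$ for $j\le0$ and
\begin{equation}\label{eq:super}
\sum_{l=j-N+1}^j\psi_{i(l)}(\theta-\xi_l)\le\theta-\xi_j+1/t\qquad(1\le j\le j_0).
\end{equation}
Put $Z_j(u)=\sum_{l=j-N+1}^j(\theta-\xi_l)V_{i(l)}(u)$, so that $Z_0\ge\theta V$. By \eqref{eq:super}, $\exp(Z_j(u)-u/t)$ is a supermartingale during the visit that begins at $\sigma_{n-j}$. At the end of that visit $Q_{i(j)}$ is empty, so $Z_j=Z_{j-1}$. The next switch-over multiplies the expectation by at most $\exp(s_{i(j)}\psi(\theta+a))$. This is the branching recursion of \cite{resing}, written as an inequality. For $j\le\min(j_0,n-1)$ it yields
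\begin{equation}\label{eq:back}
E\big(\ee^{\theta V(\sigma_n)-\sigma_n/t}\mid\text{past at }\sigma_{n-j}\big)\le\exp\big(Z_j(\sigma_{n-j})+(j/N+1)s\,\psi(\theta+a)\big).
\end{equation}

Suppose first that $r_i>1$ for some $i$. Take a small $\xi>0$ with $\psi_i(\theta-\xi)\le\psi_i(\theta)-\xi$, and let $j_1\in\{1,\dots,N\}$ satisfy $i(j_1)=i$. Then \eqref{eq:super} holds with $a=0$, $j_0=2N$, $\xi_j=0$ for $j<j_1$, and $\xi_j=\xi$ for $j\ge j_1$.

Suppose next that $\beta>0$. Normalise $\tau_0=1$ and put
\[
a=\frac1{(r-1)t},\qquad \xi_j=a(\tau_j-1)-\Lambda a^2\tau_j^2.
\]
Let $j_0$ be the largest index with $a\tau_j\le\xi$, where $\xi\le1/(2\Lambda)$ is a small constant. Then $a\tau_j/2-a\le\xi_j\le a\tau_j$ for $j\le j_0$. In the following sums $l$ runs from $j-N+1$ to $j$. We have $\tau_l\le\tau_j$ and $\sum r_{(l)}\tau_l=\tau_j$, whereas $\sum r_{(l)}>1$. So $\tau_l<\tau_j$ for some $l$ with $r_{(l)}>0$, and by periodicity $\sum r_{(l)}\tau_l^2\le(1-c_1)\tau_j^2$ with $c_1>0$. Consequently
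\[
\sum r_{(l)}\xi_l\ge\xi_j-a(r-1)+c_1\Lambda a^2\tau_j^2.
\]
By Taylor's theorem the left side of \eqref{eq:super} is at most $\theta-\sum r_{(l)}\xi_l+C_2a^2\tau_j^2$, where $C_2$ does not depend on $\Lambda$. So \eqref{eq:super} holds with $\Lambda=C_2/c_1$. Furthermore, $j_0/N=\ln t/\ln(1/q)+O(1)$.

In both cases $aj_0$ is bounded, $\ee^{\theta sj_0/N}\le Ct^\beta$, and $Z_{j_0}\le\alpha V$ for a fixed $\alpha\in(0,\theta)$. The choices depend on $n$ only modulo $N$. For $n\le j_0$ we use \eqref{eq:back} with $j=n-1$. Term $n$ is then at most $C\ee^{\theta sn/N}$, and these terms sum to at most $Ct^\beta$. For $n>j_0$ we use $j=j_0$. If $\sigma_n$ is a marker then so is $\sigma_{n-j_0}$, so these terms sum to at most
\[
Ct^\beta E\sum_{\text{markers }\sigma}\ee^{\alpha V(\sigma)}.
\]
By \eqref{eq:mart}, the conditional mean of $\ee^{\alpha V(\sigma)}$ is at most $\ee^{\alpha s}$ times the value at the beginning of the cycle. So the last expectation is finite by Lemma~\ref{lem:empty}. Finally, $1\{\sigma_n\le t\}\le\ee^{1-\sigma_n/t}$.
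\end{proof}

\begin{corollary}\label{cor}
Consider an uninterrupted sequence of rounds from time $0$, and let $\kappa$ be a stopping time for this sequence. For all $t\ge0$ and all real $y$,
\begin{align}
E\big(\ee^{\theta V(t)};\ t\text{ lies in the first }\kappa\text{ rounds}\big)&\le CE(\kappa)(1+t)^\beta,\label{eq:fwd}\\
P(V(t)>y)&\le C(1+t)^\beta\ee^{-\theta y}.\label{eq:tail}
\end{align}
\end{corollary}

\begin{proof}
If $\sigma$ is the last marker not after $t$, then
\begin{equation}\label{eq:last}
V(t)\le V(\sigma)+A(t)-A(\sigma)-(t-\sigma)+b+s.
\end{equation}
To obtain \eqref{eq:fwd}, exponentiate, sum over all markers $\sigma\le t$ of the first $\kappa$ rounds, and use $\psi(\theta)=\theta$ and Lemma~\ref{lem:markers}.

For \eqref{eq:tail}, let $S_n=A(n)-n$. Chernoff's bound with a parameter in $(0,\theta)$ gives $\sum_nP(S_n>-w)\le C\ee^{\theta w}$ for $w\ge0$. Apply this at the first passage of $S_n$ above $z$. Since $\ee^{\theta S_n}$ is a martingale, we get $\sum_nP(S_n>z)\le C\ee^{-\theta z}$ for all real $z$.

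Let $H$ be the renewal measure of the starting times of the rounds. It gives mass at most $1+1/s$ to a unit interval. Also $A(v)-v\le S_{n+1}+1$ for $v\in[n,n+1]$. Hence, uniformly in $v$,
\[
\int_{[0,v]}P\big(A(v-w)-(v-w)>z\big)\,H(dw)\le C\ee^{-\theta z}.
\]
Now take a union bound over the markers in \eqref{eq:last}. A round is independent of its starting time, so we may integrate over that time first, with $z=y-b-s-V(\sigma)$. What remains is $C\ee^{-\theta y}$ times the expectation in Lemma~\ref{lem:markers}.
\end{proof}

\section{A policy that attains the lower bound}\label{sec:policy}

\subsection{Description of the policy}

Take $\varepsilon$ and $\mathcal I$ from Lemma~\ref{lem:range}. The policy also uses constants $b$ and $\Gamma$, and integers $M_0<M_1<M_2$ and $n_0>M_0+M_1+M_2$. These are chosen below and do not depend on $x$. Put $t_0=\varepsilon x$ and $h=t_0/n_0$.

Occasionally a customer is \emph{deferred}. From then on he is counted as late, and he is ignored except in opening tours. Time is divided into \emph{periods}, and a new period starts whenever the server arrives at $Q_1$ and finds the system empty. We measure time from the start of the current period. To \emph{abort} means to defer everybody who is present or who arrives before the server reaches $Q_1$. A period that lasts until time $\Gamma x$ is aborted. Note that from any position the server can do any selection of the work present in one \emph{pass}, with at most $s$ switching time.

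\paragraph{Phase 1: exhaustive service of the critical levels.} Until time $t_0$ the server performs rounds. In each opening tour it gives up to $b$ time units to the non-critical work that was present at the start of the tour. What is left of these $b$ units goes to deferred customers, or is spent idling.

\paragraph{Phase 2: gated service by due date.} From $t_0$ onwards time is divided into slots of length $h$. An \emph{alarm} occurs at the start $t$ of a slot if an unfinished customer is due by $t+M_0h$. If there is no alarm, a gate is set behind the $h-s$ units of work present that have the earliest due dates, or behind all work present if there is less. This work is done in one pass. For the rest of the slot the server makes exhaustive cycles for all levels.

\paragraph{Phase 3: exhaustive service in reversed time.} At an alarm at time $t$, put
\[
D=t+M_0h,\qquad G=D+h,\qquad G_1=G+M_2h,\qquad G_2=G_1+M_1h.
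\]
The server aborts if this is the second alarm of the period, or if $D/x\notin\mathcal I$. Otherwise
\begin{equation}\label{eq:windows}
t_0+d_mx\le D-h,\qquad G_2\le d_{m+1}x,\qquad G_2\le t+x.
\end{equation}
So all customers due by $G_2$ are critical and have already arrived, and those among them who are due after $D-h$ arrived after $t_0$.

The server now computes a \emph{mirror system}, in which time $y\in[0,M_2h]$ represents real time $G_1-y$. Each customer with a due date $D'\in(G,G_2]$ arrives in it at time $(G_1-D')^+$, with his full service time. The mirror server starts at $Q_1$ and travels in the opposite direction. It makes exhaustive cycles until it finds the system empty at $Q_1$, and performs rounds after that. Let $Y$ be the mirror workload at time $M_2h$. If this remaining work is done before $G$, then playing the mirror schedule backwards during $[G,G_1]$ completes each of these customers by his due date. Service that has already been given is replaced by idling.

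Let $R$ be the unfinished work at time $t$ that is due by $G$. The server proceeds as follows.
\begin{enumerate}
\item It aborts if $R+s>(M_0-1)h$.
\item It defers the customers due in $(D,G]$ one by one in order of due date, reducing $R$ accordingly, until $t+R+Y+4s\le G$. It aborts if this cannot be achieved.
\item It does the work $R$ in one pass and the work $Y$ in a second pass. It uses the remaining time, which is at least $2s$, to be in the position of the mirror server at time $G$.
\item It plays the mirror schedule backwards until $G_1$, and then resumes Phase~2.
\end{enumerate}

Only deferred customers can be late. This is clear for Phase~1 and for slots without an alarm. The first alarm occurs after $t_0$, because $t_0+M_0h<x$. As there was no alarm in the preceding slot, all unfinished customers are due after $D-h$, and by step~1 the work $R$ is finished by that time. At time $G_1$ everybody who is due by $G_2$ has been served or deferred.

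\subsection{The number of deferred customers}

We show that the expected number of customers deferred in one period is at most $Cx^{2\beta}\ee^{-Jx}$. Call an event \emph{negligible} if its probability is at most $C\ee^{-(J+c)x}$. The number of arrivals in a period is bounded by a Poisson variable with mean $O(x)$. By H\"older's inequality, a negligible event therefore contributes $o(\ee^{-Jx})$. The number of slots is at most the constant $\Gamma n_0/\varepsilon$, so we may treat each possible combination of slot times separately. Put $C_0=s\Gamma n_0/\varepsilon$.

\paragraph{Reaching Phase 2.} Let $L$ be the length of a round. By Lemma~\ref{lem:empty}, $L$ has an exponential moment, and $\limsup_{b\to\infty}E(L)/b\le1/(1-\rho_c)$. Fix $b$ with $(\rho-\rho_c)E(L)<b$. If Phase~1 is not interrupted, the non-critical workload at the starts of the rounds satisfies $W_{j+1}=(W_j-b)^++\zeta_j$. The $\zeta_j$ are i.i.d., with mean less than $b$, an exponential moment and an atom at zero. So the number $\kappa$ of rounds until $W$ returns to zero has a geometric tail, and their total length has an exponential tail. The event $\cA$ that the period lasts beyond $t_0$ is determined by the input up to $t_0$, and
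\begin{equation}\label{eq:A}
P(\cA)\le C\ee^{-c_2t_0},\qquad c_2>0.
\end{equation}

\paragraph{Reaching the time limit.} Let $t=\Gamma x$ and $y=4s/(1-\rho)$. Phases 1 and 3 together take at most $x$ time. In Phase~2 the server never idles. It switches for at most $2s$ per slot, plus $s$ per complete exhaustive cycle. Complete cycles that start with a total workload above $y$ account for at most $st/y=(1-\rho)t/4$ of this.

When a cycle starts with workload at most $y$, there is probability $\ee^{-\lambda(y+3s)}$ that nobody arrives in the next $y+3s$ time units. In that case the period ends within this time unless an alarm intervenes, and there are at most two alarms. Only a bounded number of cycles start in such a window. So the number of these cycles has a geometric tail, uniformly in $x$.

If the period lasts until $t$, then either this number exceeds $(1-\rho)t/(4s)$, or the work arriving in $[0,t]$ is at least $\frac12(1+\rho)t-x-2C_0$. For large $\Gamma$ both events have probability at most $C\ee^{-c\Gamma x}$, with $c$ independent of $\Gamma$. We fix $\Gamma$ so that they are negligible.

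\paragraph{Two types of alarm.} Suppose that Phase~2 starts or resumes at $t'$, and that the next alarm is at $t$. Let $D=t+M_0h$, and let $R_D(u)$ be the unfinished work at time $u$ that is due by $D$. Thus $R_D(t)>0$. A slot that starts at $u$ does at least $\min(R_D(u),h-s)$ of this work. We call the alarm \emph{direct} if $R_D(u)\ge h-s$ at all slot starts $u\in[t',t)$. In that case
\begin{equation}\label{eq:direct}
0<R_D(t)\le R_D(t')+U(t',D)-(t-t')+C_0.
\end{equation}
Otherwise let $u$ be the last of these slot starts with $R_D(u)<h-s$. Then $0<R_D(t)\le U(u,D)-(t-u-h)(1-s/h)$, and so
\begin{equation}\label{eq:indirect}
D-u\ge x,\qquad U(u,D)>D-u-(M_0+1)h-C_0.
\end{equation}
By \eqref{eq:chernoff}, the event \eqref{eq:indirect} has probability at most $C\ee^{-Jx+\theta_1(M_0+1)h}$. It is independent of $\cA$. In view of \eqref{eq:A}, a first alarm that is not direct is negligible if $c_2n_0>\theta_1(M_0+1)$.

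At a direct first alarm we have $D\ge x$, and \eqref{eq:direct} gives $U(0,D)>D-2\varepsilon x$. By Lemma~\ref{lem:range} this is negligible unless $D/x\in\mathcal I$.

\paragraph{A direct first alarm with $D/x\in\mathcal I$.} Let $V(t_0)$ be the critical workload in an uninterrupted sequence of rounds. On $\cA$ this is the actual critical workload. Put
\[
X=V(t_0)+U(t_0,G)-(G-t_0).
\]
By \eqref{eq:windows}, $X$ depends only on customers who are due by $G$. Adding the work due in $(D,G]$ to \eqref{eq:direct} gives
\begin{equation}\label{eq:R}
0<R\le X+(M_0+1)h+C_0.
\end{equation}
We combine \eqref{eq:mgf} with \eqref{eq:fwd}, once for the stopping time $\kappa$ above and once for the constant $\lceil t_0/s\rceil+1$:
\begin{equation}\label{eq:X}
E(\ee^{\theta X};\cA)\le Cx^\beta\ee^{-Jx},\qquad E(\ee^{\theta X})\le Cx^{\beta+1}\ee^{-Jx}.
\end{equation}
So the alarm implies the event $\cF=\{X>-(M_0+1)h-C_0\}$, and
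\begin{equation}\label{eq:F}
P(\cF)\le Cx^{\beta+1}\ee^{-Jx+\theta(M_0+1)h}.
\end{equation}
Four things remain to be estimated.

\emph{Abort in step 1.} Let $Z\ge R$ be the total work due in $(D-h,G]$. An abort implies $Z>(M_0-1)h-s$ and, by \eqref{eq:R}, $X>-2h-C$. Take $a>0$ with $\psi(\theta+a)<\infty$. As $Z$ is an independent summand of $X$, we have $E(\ee^{\theta X+aZ})=E(\ee^{\theta X})\ee^{2h(\psi(\theta+a)-\theta)}$. The probability of an abort is therefore at most
\[
Cx^{\beta+1}\exp\big(-Jx+2h\psi(\theta+a)-a(M_0-1)h\big).
\]
We fix $M_0$ so that this is negligible.

\emph{A second alarm.} Let it occur at time $D'-M_0h$. Necessarily $D'>G_2$. If it is direct, then \eqref{eq:direct} with $t'=G_1$ shows that the work due in $(G_2,D']$ exceeds $D'-G_2+(M_1-M_0)h-C_0$. By Chernoff's bound with parameter $\theta_K$, this has probability at most $C\ee^{-\theta_K(M_1-M_0)h}$. If it is not direct, then \eqref{eq:indirect} holds for $D'$ and some $u\ge G_1$. Both events depend only on customers due after $G$, so they are independent of $\cF$. We fix $M_1$ with $\theta_K(M_1-M_0)>\theta(M_0+1)$. By \eqref{eq:F} a second alarm is then negligible, provided that $Jn_0>2\theta_1(M_0+1)\varepsilon$.

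\emph{The mirror system does not empty.} Let $\cN$ be the event that the mirror server has not begun its rounds by time $M_2h$. By \eqref{eq:windows}, the mirror system has the same input law as the critical customers in real time. Its initial workload is independent of this input and is distributed as $A(M_1h)$. Lemma~\ref{lem:empty} with $\alpha=\theta/2$ gives $P(\cN)\le C\ee^{\alpha M_1h-cM_2h}$. Since $\cN$ is independent of $\cF$, we can fix $M_2$ so that $\cF\cap\cN$ is negligible. We then fix $n_0$ so large that all the conditions imposed on it hold.

\emph{Deferrals in step 2.} Applying \eqref{eq:tail} from the moment at which the mirror server begins its rounds, we obtain
\begin{equation}\label{eq:Y}
P(Y>y,\ \cN^c)\le Cx^\beta\ee^{-\theta y}\qquad\text{for all real }y.
\end{equation}
Let $n$ be the number of customers due in $(D,G]$, and let $\Xi_j$ be the total service time of the first $j$ of them. After $j$ deferrals, the upper bound in \eqref{eq:R} holds with $X-\Xi_j$ in place of $X$. If the condition of step~2 still fails, then $Y>-(X-\Xi_j)-C_0-4s$. The mirror system is independent of $X$, of $\cA$ and of these $n$ customers. By \eqref{eq:Y}, the probability that this happens outside $\cN$ is at most
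\[
Cx^\beta E\big(\ee^{\theta(X-\Xi_j)};\ \cA,\ n\ge j\big).
\]
Given $n$, the service times of these customers are i.i.d.\ and independent of $\cA$ and of the rest of $X$. Let $\mu>1$ be their moment generating function at $\theta$. Removing $j$ of them divides the conditional expectation by $\mu^j$. By \eqref{eq:X} the probability is therefore at most
\[
C\mu^{-j}x^{2\beta}\ee^{-Jx}.
\]
Summation over $j\ge0$ bounds the expected number of deferrals by $Cx^{2\beta}\ee^{-Jx}$. Removing all $n$ customers divides $E(\ee^{\theta X};\cA)$ by $\ee^{\theta h}$, so an abort in step~2 is negligible.

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
We have covered every way in which a customer can be deferred. The periods are i.i.d., and their lengths lie between $s$ and $\Gamma x+s$. The renewal reward theorem gives $\lim_np_n\le Cx^{2\beta}\ee^{-Jx}$.

By the Cauchy--Schwarz inequality, the expected work deferred in a period tends to zero as $x\to\infty$. The first opening tour of each period offers all of its $b$ time units to deferred customers. For large $x$ their backlog is therefore a random walk with negative drift reflected at zero, and every customer is served.
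\end{proof}

\section{Numerical examples}

In both examples service times are exponential with mean $1$, and there are two levels, with lead times $x$ and $dx$, $d>1$. Then $\theta=1-\rho_c$, and $r_i$ is the critical arrival rate at $Q_i$ divided by $\rho_c^2$. For two queues, \eqref{eq:beta} gives $q=(1-r_1)(1-r_2)/(r_1r_2)$.

\subsection*{Example 1}

We take the system of \cite[Table 2]{boonadan}, and give the customers of $Q_2$ low priority. So $\lambda_{11}=0.2$, $\lambda_{12}=0.4$, $\lambda_{21}=0$, $\lambda_{22}=0.2$ and $s_1=s_2=10$. We find $J_1=0.8$ and $J_2=0.05+0.15d$. Table~\ref{tab} shows the result. For $d<5$ both levels are critical, and none of the three disciplines compared in \cite{boonadan} attains the optimal decay rate. For $d>5$ only the high priority customers are critical, and the switch-over times affect only the constant factor.

\subsection*{Example 2}

Consider two identical queues with $\lambda_{i1}=0.3$, $\lambda_{i2}=0.1$ and $s_i=1$. Now $J_1=0.4$ and $J_2=0.15+0.05d$. The power of $x$ is positive on both sides of $d=5$. It jumps at that point, although the decay rate is continuous.

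\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Example & Lead times & $m$ & $(r_1,r_2)$ & $q$ & $J$ & $2\beta$\\
\hline
1 & $d<5$ & 2 & $(15/16,\,5/16)$ & $11/75$ & $0.05+0.15d$ & 4.17\\
1 & $d>5$ & 1 & $(5,\,0)$ & -- & $0.8$ & 0\\
\hline
2 & $d<5$ & 2 & $(5/8,\,5/8)$ & $9/25$ & $0.15+0.05d$ & 0.78\\
2 & $d>5$ & 1 & $(5/6,\,5/6)$ & $1/25$ & $0.4$ & 0.50\\
\hline
\end{tabular}
\caption{The exponents in the optimal order $x^{2\beta}\ee^{-Jx}$.}\label{tab}
\end{center}
\end{table}

\section{Possible extensions and variations}

We mention some variations that Theorem~\ref{thm} does not settle.

\paragraph{Unknown service times and non-preemptive service.} The lower bound remains valid under either restriction, but our policy does not. It finishes some customers just in time, long before the critical moment. A server that does not know the service times would have to keep a safety margin, and we expect that this can raise the power of $x$. Random switch-over times cause a similar difficulty.

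\paragraph{One policy for all lead times.} Our policy depends on $x$, and it lets a few customers be very late. It is open whether a single policy attains the order $x^{2\beta}\ee^{-Jx}$ for all $x$ simultaneously.

\paragraph{The boundary cases.} If two of the $J_l$ are minimal, two overloads are equally likely on the exponential scale, and they call for different groups of levels to be served exhaustively. If $\max_ir_i=1$, the cycles can grow faster than geometrically. We do not know the exact order in these two cases.

\end{document}
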